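# A Simpler Proof of the $O(nm\log(U/n))$ Time Bound for Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sedeño-Noda and González-Martín gave a two-phase capacity scaling algorithm to compute a maximum flow in $O(nm\log(2+U/n))$ time, for a network with $n$ nodes, $m$ arcs and integer capacities at most $U$. We obtain this bound with one phase per scale, from a single averaging inequality. The algorithm is deterministic, uses only arrays and lists, and allows parallel arcs. As a supplement, we prove the bound for the original algorithm, along with its $O(n^{2/3}m)$ bound for unit capacities, assuming no parallel arcs and augmentations that send multiples of the scaling parameter. An example shows that the latter assumption is needed if the search order is arbitrary.

## 1. INTRODUCTION

Capacity scaling is one of the most elementary ways to make the augmenting path method of Ford and Fulkerson [8] polynomial. For a decreasing parameter $\Delta$, flow is sent only through arcs of residual capacity at least $\Delta$. The idea goes back to Edmonds and Karp [5]. Gabow [9] and Ahuja and Orlin [2] used it to obtain $O(nm\log U)$ time.

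Sedeño-Noda and González-Martín [16] improved the bound to $O(nm\log(U/n))$. The logarithm is to be read as $\log(2+U/n)$, so the time is $O(nm)$ when $U=O(n)$. Faster algorithms are now known, but they need much heavier machinery (Table 1), and we use none of them.

**Table 1.** Some time bounds for the maximum flow problem.

| Authors | Bound |
|---|---|
| Dinic [4] | $O(n^2m)$ |
| Gabow [9]; Ahuja and Orlin [2] | $O(nm\log U)$ |
| Sedeño-Noda and González-Martín [16]; this paper | $O(nm\log(2+U/n))$ |
| King, Rao, and Tarjan [13] with Orlin [15] | $O(nm)$ |
| Chen et al. [3] | $m^{1+o(1)}\log U$, randomized |
| Wice [18] (preprint) | $O(m\log^{O(1)}(nU))$, expected |

At each scale, the algorithm of [16] first uses short paths and then removes all remaining paths by depth-first search. The analysis bounds this second phase by a cut between two small distance layers, and balances the two phases with a cube root.

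Our observation is that the remaining paths need not be removed. The next scale only needs the missing flow to be $O(m\Delta)$, and this already holds once the paths with fewer than $U/\Delta$ arcs are gone. The second phase, the layered cut and the balancing all disappear, as does the special constant-time augmentation of [16].

The ingredients are classical. The subroutine and its analysis (Lemma 1) are those of Ahuja and Orlin [2], based on Dinic [4] and the labels of Goldberg and Tarjan [11]. Lemma 2 merges two estimates of the missing flow: the one by path capacity [5], and the one by path length of Karzanov [12] and Even and Tarjan [6] (see also [7]). Goldberg and Rao [10] use capacity-dependent lengths in an estimate of this kind, and also end a phase once the estimate has dropped enough. Lengths reciprocal to residual capacities appear in Wallacher and Zimmermann [17], and a related count appears in Li and Wice [14]. Our contribution is the stopping rule and the short proof it permits.

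Section 2 gives the notation and the subroutine, and Section 3 the algorithm. Section 4 proves the bound (Theorem 1). Section 4.1, on which that proof does not depend, treats the original two-phase algorithm. Section 5 is a summary.

## 2. NOTATION AND DEFINITIONS

Let $G=(V,A)$ be a directed network with $n$ nodes, $m\ge n-1$ arcs, source $s$ and sink $t$. Each arc $a$ has an integer capacity $u_a$ with $1\le u_a\le U$. Parallel arcs are allowed. A *flow* $x$ satisfies $0\le x_a\le u_a$ and is conserved at every node other than $s$ and $t$. Its value $f$ is the net flow leaving $s$, and $f^*$ is the maximum value. Arithmetic operations take unit time, and logarithms are in base 2.

An arc $a=(i,j)$ gives two *residual arcs*, each the *reversal* of the other: $(i,j)$ with residual capacity $u_a-x_a$, and $(j,i)$ with residual capacity $x_a$. We write $r_e$ for the residual capacity of $e$, so $r_e\le U$. The network $R(\Delta)$ consists of the residual arcs with $r_e\ge\Delta$. Paths are directed and simple.

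We use two textbook facts [1, 8]:

- A flow is maximum if no $s$-$t$ path has positive residual capacity on all its arcs.
- A flow of value $g\ge0$ is a sum of flows on $s$-$t$ paths, of total value $g$, and flows on cycles.

### 2.1. Shortest Augmenting Path Procedure

The procedure keeps an integer label $d(i)$ at each node and a path $P$ that starts at $s$. An arc $(i,j)$ of $R(\Delta)$ is *admissible* if $d(i)=d(j)+1$.

```
Procedure Short_Paths(Δ, K);
  begin
    d(i) := 0 for every node i;  P := (s);
    while d(s) < K do
      begin
        let i be the last node of P;
        if i = t then                                   {Augment}
          send min{r_e : e in P} units along P, and set P := (s)
        else if an admissible arc leaves i then         {Advance}
          append that arc to P
        else                                            {Retreat}
          increase d(i) by 1, and delete the last arc of P if i ≠ s
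      end
  end
```

To find admissible arcs, each node $i$ keeps a pointer into its list of outgoing residual arcs. The pointer moves past inadmissible arcs, and returns to the start of the list when $d(i)$ increases.

## 3. ONE-PHASE CAPACITY SCALING ALGORITHM

Let $W$ be the least power of two with $W\ge\max(U,n)$. Each time the algorithm halves the capacity that it demands of a path, it doubles the number of arcs that it allows, up to $n$.

```
Algorithm One-phase capacity scaling;
  begin
    x := 0;
    for Δ := W, W/2, W/4, ..., 1 do
      Short_Paths(Δ, min(n, W/Δ))
  end
```

## 4. COMPLEXITY OF THE ONE-PHASE CAPACITY SCALING ALGORITHM

**LEMMA 1:** Let $K\ge1$. If *Short_Paths*$(\Delta,K)$ makes $\alpha$ augmentations, it takes $O(K(m+\alpha))$ time. When it stops, every $s$-$t$ path of $R(\Delta)$ has at least $K$ arcs.

**PROOF:** The labels always satisfy

$$d(t)=0,\qquad d(i)\le d(j)+1\quad\text{for every arc }(i,j)\text{ of }R(\Delta).\tag{1}$$

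This is true initially. A *Retreat* at $i$ occurs only if $i\ne t$ and $d(i)\le d(j)$ for every arc $(i,j)$ of $R(\Delta)$, so it preserves (1). An *Augment* adds to $R(\Delta)$ only reversals of admissible arcs, and these satisfy (1). Hence every $s$-$t$ path of $R(\Delta)$ has at least $d(s)$ arcs, which proves the second claim.

The arcs of $P$ are admissible, so the labels along $P$ decrease strictly from $d(s)<K$. Thus $P$ has fewer than $K$ arcs, and each node undergoes $O(K)$ retreats. Every *Advance* is undone by a *Retreat* or an *Augment*. Apart from moving the pointers, the time is therefore $O(Kn+K\alpha)$.

An arc $(i,j)$ passed by the pointer has $d(i)\le d(j)$ or residual capacity less than $\Delta$. Its residual capacity grows only when its reversal is used, and at that moment $d(i)<d(j)$. Labels never decrease, so the arc stays inadmissible until $d(i)$ increases. The pointers therefore miss no admissible arc. Each list is scanned $O(K)$ times, for a total of $O(Km)$. $\square$

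**LEMMA 2:** Let $x$ be a flow of value $f$, and let $W\ge U$. If every $s$-$t$ path of $R(\Delta)$ has at least $W/\Delta$ arcs, then $f^*-f\le m\Delta$.

**PROOF:** Let $x^*$ be a maximum flow. Regard $x^*-x$ as a flow $y$ of value $f^*-f$ on the residual arcs: each arc $a$ puts $|x^*_a-x_a|$ units on one of its two residual arcs. Then $y_e\le r_e$, and $y_e>0$ for at most $m$ arcs $e$. Decompose $y$ into cycles and $s$-$t$ paths, and let $\lambda_P>0$ be the amount on path $P$.

Each of these paths satisfies $\sum_{e\in P}1/r_e\ge1/\Delta$. Indeed, either it has an arc with $r_e<\Delta$, or it lies in $R(\Delta)$ and has at least $W/\Delta$ arcs, each contributing at least $1/W$. Therefore

$$\frac{f^*-f}{\Delta}\;\le\;\sum_P\lambda_P\sum_{e\in P}\frac1{r_e}\;\le\;\sum_{e:\,y_e>0}\frac{y_e}{r_e}\;\le\;m.\qquad\square$$

**THEOREM 1:** For integer capacities at most $U$, the one-phase capacity scaling algorithm finds a maximum flow in $O(nm\log(2+U/n))$ time. In particular, it takes $O(nm)$ time when $U=O(n)$.

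**PROOF:** By Lemma 1, the call with parameter $\Delta$ leaves no $s$-$t$ path in $R(\Delta)$ with fewer than $W/\Delta$ arcs. (If $W/\Delta\ge n$, it leaves no $s$-$t$ path at all.) By Lemma 2, it ends with $f^*-f\le m\Delta$.

Hence each call begins with $f^*-f\le2m\Delta$. For the first call this follows from $f^*\le mW$. Every augmentation sends at least $\Delta$ units, so a call makes at most $2m$ of them. By Lemma 1, it takes $O(m\min(n,W/\Delta))$ time. Since $W<2\max(U,n)$,

$$\sum_{k=0}^{\log W}\min(n,2^k)\;\le\;2n+n\Bigl(1+\log\frac Wn\Bigr)\;=\;O\bigl(n\log(2+U/n)\bigr),$$

which gives the time bound.

The last call has $\Delta=1$ and $K=n$, so it leaves no $s$-$t$ path in $R(1)$. All residual capacities are integers, so the flow is maximum. $\square$

### 4.1. The Two-Phase Algorithm

The theorem of [16] is phrased for the algorithm of that paper, so we also prove the bound in that form. Here, as in [16], the network has no parallel arcs, and the residual arcs from $i$ to $j$ are merged into one, of capacity $r_{ij}\le2U$. For $\Delta=2^{\lfloor\log U\rfloor+1},\dots,2,1$, the algorithm performs two phases:

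1. It runs the procedure of Section 2.1 with $K(\Delta)=\min\bigl(n,\,2(Un^2/\Delta)^{1/3}\bigr)$, sending $\Delta$ units per path.
2. It augments along paths of $R(\Delta)$, found by depth-first search, until none remains.

The first phase of [16] starts from exact distance labels, raises a label as far as (1) allows, and records its $\Delta$ units arc by arc as $P$ grows. These details do not affect the proof of Lemma 1. For the second phase we use the layer argument of [6, 12], as [16] does.

**THEOREM 2:** Suppose that there are no parallel arcs and that every augmentation sends a positive multiple of $\Delta$. Then the two-phase algorithm runs in $O(nm\log(2+U/n))$ time, and in $O(n^{2/3}m)$ time if $U=1$.

**PROOF:** Each scale ends with no $s$-$t$ path in $R(\Delta)$, and hence none among the unmerged arcs of capacity at least $\Delta$. As before, Lemma 2 gives at most $2m$ augmentations per scale. So the first phase takes $O(Km)$ time, where $K=K(\Delta)$. If $K=n$, the second phase is one unsuccessful search.

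Otherwise, let $n_p$ be the number of nodes with label $p$ after the first phase. Some $p\in\{1,\dots,\lceil K\rceil\}$ has $n_p+n_{p-1}\le2n/K$. The set $S=\{i:d(i)\ge p\}$ contains $s$ but not $t$. By (1), at most $n_pn_{p-1}\le(n/K)^2$ arcs of $R(\Delta)$ leave $S$. Thus

$$\sum_{i\in S,\ j\notin S}\Bigl\lfloor\frac{r_{ij}}{\Delta}\Bigr\rfloor\le\frac{2U}{\Delta}\cdot\frac{n^2}{K^2}=\frac K4 .$$

An $s$-$t$ path leaves $S$ once more than it enters, so sending $c\Delta$ units lowers this sum by $c$. The second phase therefore makes at most $K/4+1$ searches and takes $O(Km)$ time.

The values $K(\Delta)<n$ form a geometric progression, with sum $O(n)$. The value $n$ requires $\Delta\le8U/n$, so it occurs $O(\log(2+U/n))$ times. If $U=1$, there are two scales, each with $K\le2n^{2/3}$. $\square$

**REMARK:** The second phase printed in [16] sends the whole residual capacity of a path, without rounding it down to a multiple of $\Delta$. If each search may scan the arcs in any order, that version can exceed the bound, as follows.

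Let $N$ be large, $q=\lfloor\sqrt N\rfloor$ and $U=60q$. Take complete digraphs with capacities $U$ on $\{s,a_0,\dots,a_{N-1}\}$, on $\{t,b_0,\dots,b_N\}$, and on a set $D$ of $N$ further nodes. Add one arc of capacity $U$ from $s$ into $D$. For $-4\le j<7qN$, add a link $e_j$ from $a_{j\bmod N}$ to $b_{j\bmod(N+1)}$:

- For $j<0$, the link is a path of $N$ arcs of capacity 3 through new nodes.
- For $j\ge0$, it is an arc of capacity 1. Its opposite arc has capacity 3 if $j\bmod7\le2$, and capacity 2 otherwise.

There are no parallel arcs, any $N$ consecutive links have distinct ends, $n=\Theta(N)$, and $m=\Theta(N^2)$. No flow is sent while $\Delta\ge4$. None is sent in the first phase for $\Delta=2$ either, because $K(2)=O(N^{5/6})<N$.

In the second phase for $\Delta=2$, take $h=0,\dots,qN-1$ in turn. The links $e_{7h-4},\dots,e_{7h-1}$ have residual capacity 3. One path crosses these forwards, alternating with $e_{7h},e_{7h+1},e_{7h+2}$ backwards, and sends 3 units. The latter three links now have residual capacity 4. Two more paths cross them forwards and send 2 units each. One returns through $e_{7h+3},e_{7h+4}$, and the other through $e_{7h+5},e_{7h+6}$. These four links now have residual capacity 3, as the next $h$ requires.

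Each path is completed by single arcs of the complete digraphs. These never limit it, since at most $7(7q+1)\le U-3$ units pass through any $a_i$ or $b_i$. There are $3qN$ augmentations, and each search may begin by exploring $D$. The time is then $\Omega(n^{3/2}m)$, although $U=O(\sqrt n)$.

## 5. SUMMARY

The $O(nm\log(2+U/n))$ bound follows from ordinary capacity scaling with one change: at scale $\Delta$, only paths with fewer than $W/\Delta$ arcs are used. Lemma 2 shows that this still leaves only $O(m)$ augmentations for the next scale. The first $\log n$ scales then have geometrically increasing cost bounds, which add up to $O(nm)$. Each of the remaining $O(\log(2+U/n))$ scales costs $O(nm)$. We use a second phase only for the original algorithm and its sharper bound on unit capacity networks.

## REFERENCES

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, Network flows: Theory, algorithms, and applications, Prentice-Hall, Englewood Cliffs, NJ, 1993.

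[2] R.K. Ahuja and J.B. Orlin, Distance-directed augmenting path algorithms for maximum flow and parametric maximum flow problems, Nav Res Logistics 38 (1991), 413–430.

[3] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, J ACM 72 (2025); arXiv:2203.00671.

[4] E.A. Dinic, Algorithm for solution of a problem of maximum flow in networks with power estimation, Sov Math Dokl 11 (1970), 1277–1280.

[5] J. Edmonds and R.M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, J ACM 19 (1972), 248–264.

[6] S. Even and R.E. Tarjan, Network flow and testing graph connectivity, SIAM J Comput 4 (1975), 507–518.

[7] D. Fernández-Baca and C.U. Martel, On the efficiency of maximum-flow algorithms on networks with small integer capacities, Algorithmica 4 (1989), 173–189.

[8] L.R. Ford and D.R. Fulkerson, Maximal flow through a network, Can J Math 8 (1956), 399–404.

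[9] H.N. Gabow, Scaling algorithms for network problems, J Comput Syst Sci 31 (1985), 148–168.

[10] A.V. Goldberg and S. Rao, Beyond the flow decomposition barrier, J ACM 45 (1998), 783–797.

[11] A.V. Goldberg and R.E. Tarjan, A new approach to the maximum-flow problem, J ACM 35 (1988), 921–940.

[12] A.V. Karzanov, On finding maximum flows in networks with special structure and some applications (in Russian), Matematicheskie Voprosy Upravleniya Proizvodstvom 5 (1973), 81–94.

[13] V. King, S. Rao, and R.E. Tarjan, A faster deterministic maximum flow algorithm, J Algorithms 17 (1994), 447–474.

[14] J. Li and A. Wice, Maximum flow without the outer IPM, arXiv:2608.17384, 2026.

[15] J.B. Orlin, Max flows in $O(nm)$ time, or better, Proc 45th ACM Symp Theory Comput, 2013, pp. 765–774.

[16] A. Sedeño-Noda and C. González-Martín, A $O(nm\log(U/n))$ time maximum flow algorithm, Nav Res Logistics 47 (2000), 511–520.

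[17] C. Wallacher and U. Zimmermann, A combinatorial interior point method for network flow problems, Math Program 56 (1992), 321–335.

[18] A. Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496, 2026.
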